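# A SHORT CONVERGENCE PROOF FOR MODIFIED MINIMAL POLYNOMIAL EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Sidi, Ford and Smith on the modified minimal polynomial extrapolation of sequences $x_m\sim s+\sum v_i\lambda_i^m$ in a normed space. The hypotheses are theirs: linearly independent $v_i$, a gap $|\lambda_k|>|\lambda_{k+1}|$, and functionals that are nondegenerate on $v_1,\dots,v_k$. The existence of the approximations for large $n$, the exact order of the error, and its leading coefficient are all recovered. The proof consists of one change of basis and one subtraction, and no determinant is expanded asymptotically. The accompanying stability theorem and the corresponding results for the topological epsilon algorithm follow as corollaries.

## 1. Introduction

In [10], Sidi, Ford and Smith analyzed a convergence acceleration method for vector sequences which they named the modified minimal polynomial extrapolation (MMPE). The method goes back to Brezinski [1] and Pugachev [4]; see [5, § 2.5] for its history. The main result of [10], Theorem 3.2 there, concerns sequences $x_m\sim s+\sum v_i\lambda_i^m$. Under conditions recalled in §§ 2 and 3, it says that the approximation $s_{n,k}$ exists for large $n$ and has an error of order $\lambda_{k+1}^n$, and it identifies the leading term.

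The proof in [10] writes the error as a quotient of two determinants. Each is expanded into a multiple series, a combinatorial lemma on antisymmetric coefficients regroups these series, and the dominant terms are selected and divided. This technique was carried over to other methods by Sidi [6] and to defective iteration matrices by Sidi and Bridger [9]; see also the monograph [8]. All proofs of the full theorem known to us are of this kind.

The proof given here works directly with the linear equations that define the method. It rests on two observations:

(1) The method depends only on the span of its $k$ functionals. In a suitable basis of this span each equation is dominated by a single $\lambda_j$, and the scaled system tends to a Vandermonde system.

(2) The same equations allow us to subtract from $x_m-s$, without changing the error, a sequence that cancels the first $k$ terms of its expansion exactly. The leading term of the error can then be read off.

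Both have precedents. The MMPE weights are the coefficients of a simultaneous Padé denominator. In that subject, combining components so as to expose one pole is the idea behind the system poles of Cacoq, de la Calle Ysern and López Lagomasino [2], which grew out of the polewise independence of Graves-Morris and Saff [3]. The main theorems there give $n$th root rates rather than a leading term. Scaling to a Vandermonde limit and subtracting $k$ terms both occur in Sidi's analysis [7] of the vector E-algorithm, which builds on Wimp [11]. In that algorithm the sequences to be removed are known and are built into the equations. For MMPE they are not, and observation (2) supplies a substitute for them.

In § 2 we fix the notation, and in § 3 we state and prove the theorem, using no result from the works above. Stability is deduced in § 4, and the topological epsilon algorithm (TEA) is treated in § 5. An example in § 6 clarifies the meaning of the error formula.

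## 2. The method and the sequences

**2.1. Definition of MMPE.** Let $x_0,x_1,\dots$ be vectors in a normed space $B$, and put $u_m=x_{m+1}-x_m$. Fix $k\ge1$ and bounded linear functionals $Q_1,\dots,Q_k$ on $B$. The MMPE approximation is

$$s_{n,k}=\sum_{l=0}^k\gamma_l\,x_{n+l},\tag{2.1}$$

where the weights $\gamma_l=\gamma_l^{(n,k)}$ solve

$$\sum_{l=0}^k\gamma_l=1,\qquad \sum_{l=0}^k\gamma_l\,Q_j(u_{n+l})=0,\quad 1\le j\le k.\tag{2.2}$$

The determinant of this system is denoted in [10] by $D(1,\dots,1)$. When it is nonzero, $s_{n,k}$ exists, and by Cramer's rule it equals the determinant quotient [10, (3.6)].

**2.2. The class of sequences.** Throughout, as in [10], we assume that

$$x_m\sim s+\sum_{i=1}^\infty v_i\lambda_i^m\quad\text{as }m\to\infty,\tag{2.3}$$

with $s,v_i\in B$. The scalars $\lambda_i$ are distinct and different from $0$ and $1$, their moduli are nonincreasing, and each modulus occurs only finitely often. Relation (2.3) means that $x_m-s-\sum_{i<N}v_i\lambda_i^m=O(\lambda_N^m)$ for every $N$. The symbols $O$ and $o$ refer to norms and moduli. An exact finite sum with at least $k+1$ terms is also allowed.

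Let $t\ge k+1$ be the last index with $|\lambda_t|=|\lambda_{k+1}|$, and put $z_i=(\lambda_i-1)v_i$. Truncating (2.3) after $t$ terms, and then taking differences, we get

$$x_m-s=\sum_{i=1}^t v_i\lambda_i^m+o(\lambda_{k+1}^m),\qquad u_m=\sum_{i=1}^t z_i\lambda_i^m+o(\lambda_{k+1}^m).\tag{2.4}$$

## 3. Convergence analysis of MMPE

Write $z_{i,j}=Q_j(z_i)$. A determinant with vectors in its first row stands for its expansion along that row, and it obeys the usual rules for column operations. The following is [10, Theorem 3.2].

**THEOREM 3.1.** *Let $x_m$ be as in § 2.2, with the $v_i$ linearly independent, and suppose that*

$$|\lambda_k|>|\lambda_{k+1}|,\qquad F=\det\,[Q_j(v_i)]_{i,j=1}^k\ne0.\tag{3.1}$$

*Then $D(1,\dots,1)\neq0$ for all large $n$, so that $s_{n,k}$ exists, and*

$$s_{n,k}-s=[\Gamma(n)+o(1)]\,\lambda_{k+1}^n\quad\text{as }n\to\infty,\tag{3.2}$$

*where $\|\Gamma(n)\|$ lies between two positive constants. If also $|\lambda_{k+1}|>|\lambda_{k+2}|$, that is, if $t=k+1$, then*

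$$\Gamma(n)=\frac1F\begin{vmatrix}v_1&v_2&\cdots&v_{k+1}\\ z_{1,1}&z_{2,1}&\cdots&z_{k+1,1}\\ \vdots&\vdots&&\vdots\\ z_{1,k}&z_{2,k}&\cdots&z_{k+1,k}\end{vmatrix}\ \prod_{i=1}^k\frac{\lambda_{k+1}-\lambda_i}{(\lambda_i-1)^2}.\tag{3.3}$$

*Proof.* (a) *The weights.* The matrix $[z_{i,j}]_{i,j=1}^k$ has determinant $\tilde F=F\prod_{i=1}^k(\lambda_i-1)\ne0$. Hence the span of $Q_1,\dots,Q_k$ has a basis $P_1,\dots,P_k$ with

$$P_j(z_i)=\delta_{ij},\qquad 1\le i,j\le k.\tag{3.4}$$

Invertible row operations therefore turn (2.2) into

$$\sum_{l=0}^k\gamma_l=1,\qquad \sum_{l=0}^k\gamma_l\,\lambda_j^{-n}P_j(u_{n+l})=0,\quad 1\le j\le k.\tag{3.5}$$

By (2.4) and (3.4), $P_j(u_m)=\lambda_j^m+O(\lambda_{k+1}^m)$. Since $|\lambda_j|>|\lambda_{k+1}|$, it follows that $\lambda_j^{-n}P_j(u_{n+l})\to\lambda_j^l$. Thus the matrix of (3.5) tends to the Vandermonde matrix of the distinct points $1,\lambda_1,\dots,\lambda_k$, which is invertible. So $D(1,\dots,1)\ne0$ for large $n$, and the weights tend to the solution of the limiting system. That system asks for the coefficients of a polynomial of degree at most $k$ that equals $1$ at $1$ and vanishes at $\lambda_1,\dots,\lambda_k$. Hence, coefficient by coefficient,

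$$p_n(\lambda):=\sum_{l=0}^k\gamma_l^{(n,k)}\lambda^l\ \longrightarrow\ p(\lambda):=\prod_{i=1}^k\frac{\lambda-\lambda_i}{1-\lambda_i}.\tag{3.6}$$

(b) *The error.* Put

$$y_m=x_m-s-\sum_{j=1}^kP_j(u_m)\,v_j,\qquad w_i=v_i-\sum_{j=1}^kP_j(z_i)\,v_j.\tag{3.7}$$

By (3.4), $w_1=\dots=w_k=0$, so (2.4) gives $y_m=\sum_{i=k+1}^tw_i\lambda_i^m+o(\lambda_{k+1}^m)$. Using first (3.5) and then the boundedness of the weights, we obtain

$$s_{n,k}-s=\sum_{l=0}^k\gamma_l\,y_{n+l}=\sum_{i=k+1}^tp_n(\lambda_i)\,w_i\,\lambda_i^n+o(\lambda_{k+1}^n).$$

Since $p_n\to p$ and $|\lambda_i|=|\lambda_{k+1}|$ in this sum, (3.2) holds with the bounded vectors

$$\Gamma(n)=\sum_{i=k+1}^tp(\lambda_i)\,w_i\left(\frac{\lambda_i}{\lambda_{k+1}}\right)^n.\tag{3.8}$$

(c) *The leading coefficient.* Let $W$ be the span of the $v_i$ with $i\le t$, $i\ne k+1$. It is finite dimensional, hence closed, and it does not contain $v_{k+1}$. By (3.7) and (3.8), $\Gamma(n)\in p(\lambda_{k+1})v_{k+1}+W$, so

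$$\|\Gamma(n)\|\ge|p(\lambda_{k+1})|\operatorname{dist}(v_{k+1},W)>0.\tag{3.9}$$

Finally, let $t=k+1$. In the determinant in (3.3), subtract $P_j(z_{k+1})$ times column $j$ from the last column, for $1\le j\le k$. The vector $z_{k+1}-\sum_jP_j(z_{k+1})z_j$ is annihilated by $P_1,\dots,P_k$, hence by $Q_1,\dots,Q_k$, so the last column becomes $(w_{k+1},0,\dots,0)^T$. The determinant is therefore

$$(-1)^k\tilde F\,w_{k+1}=F\,w_{k+1}\prod_{i=1}^k(1-\lambda_i).$$

The right side of (3.3) is thus $p(\lambda_{k+1})w_{k+1}$, which is $\Gamma(n)$ by (3.8). □

*Note.* In [10] the right side of (3.2) is written $\Gamma(n)\lambda_{k+1}^n[1+o(1)]$. For vectors this must be read as saying that the relative error tends to zero (see § 6):

$$\frac{\|s_{n,k}-s-\Gamma(n)\lambda_{k+1}^n\|}{\|\Gamma(n)\lambda_{k+1}^n\|}\to0.$$

By the two bounds on $\|\Gamma(n)\|$, this is equivalent to (3.2).

We draw two conclusions from the proof.

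(1) Under the hypotheses of the theorem, $\|s_{n,k}-s\|$ has exact order $|\lambda_{k+1}|^n$, even when several $\lambda_i$ share this modulus. In particular, $s_{n,k}\to s$ if and only if $|\lambda_{k+1}|<1$.

(2) Of the expansion (2.3), only the truncation (2.4) was used. Linear independence, beyond what $F\ne0$ already implies, was used only for the lower bound (3.9).

## 4. Stability of MMPE

Following [10], call $s_{n,k}$ *asymptotically stable* if $\sum_{l=0}^k|\gamma_l^{(n,k)}|$ stays bounded as $n\to\infty$. In [10] this property requires a further expansion of cofactors. Here it has already been proved, and we recover [10, Theorem 4.1 and (4.11)].

**COROLLARY 4.1.** *With the hypotheses of Theorem 3.1, the weights converge to the coefficients of the polynomial $p$ in (3.6). In particular, $s_{n,k}$ is asymptotically stable.*

*Proof.* This is (3.6), and convergent sequences are bounded. □

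## 5. Convergence and stability of TEA

Brezinski's TEA [1] uses a single bounded linear functional $Q$. Its approximation is again (2.1), but with weights determined by

$$\sum_{l=0}^k\gamma_l=1,\qquad\sum_{l=0}^k\gamma_l\,Q(u_{n+l+j-1})=0,\quad1\le j\le k.\tag{5.1}$$

This is MMPE in a product space, so [10, Theorems 5.1 and 5.2] follow from § 3.

**COROLLARY 5.1.** *Let $x_m$ be as in § 2.2, with the $v_i$ linearly independent, $|\lambda_k|>|\lambda_{k+1}|$, and $Q(v_i)\ne0$ for $1\le i\le k$. Then the conclusions of Theorem 3.1 and Corollary 4.1 hold for TEA, with $D(1,\dots,1)$ the determinant of (5.1) and*

$$z_{i,j}=(\lambda_i-1)\lambda_i^{j-1}Q(v_i),\qquad F=\prod_{i=1}^kQ(v_i)\prod_{1\le i<j\le k}(\lambda_j-\lambda_i).\tag{5.2}$$

*Proof.* Give $B^k$ the maximum norm. The vectors $X_m=(x_m,\dots,x_{m+k-1})$ satisfy (2.3) with $(s,\dots,s)$ in place of $s$ and with the linearly independent vectors $V_i=(v_i,\lambda_iv_i,\dots,\lambda_i^{k-1}v_i)$ in place of $v_i$. Define $Q_j(b_1,\dots,b_k)=Q(b_j)$. Then (2.2) for $X_m$ is exactly (5.1), so the TEA approximation is the first component of the MMPE approximation for $X_m$.

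Since $Q_j(V_i)=\lambda_i^{j-1}Q(v_i)$, the quantities $z_{i,j}$ and $F$ for $X_m$ are those in (5.2), and $F\ne0$. Apply Theorem 3.1 and Corollary 4.1, and take first components in (3.2) and (3.3). By (3.7) and (3.8), the first component of $\Gamma(n)$ lies in $p(\lambda_{k+1})v_{k+1}+W$, with $W\subset B$ as in § 3. It therefore satisfies the lower bound (3.9) as well. □

## 6. An example

Take $B=\mathbb R^3$, $k=1$, and $x_m=(2^m,2^{-m},4^{-m})$, and let $Q_1$ be the first coordinate. Here $s=0$, the $v_i$ are the unit vectors, and $F=1$. The system (2.2) gives $\gamma_0=2$ and $\gamma_1=-1$ for every $n$, so that

$$s_{n,1}-s=\left(0,\ \tfrac32\,2^{-n},\ \tfrac74\,4^{-n}\right).$$

Formula (3.3) gives $\Gamma(n)=(0,\tfrac32,0)$, in agreement with (3.2). The error is never a scalar multiple of $\Gamma(n)$. Hence the factor $1+o(1)$ in [10] cannot be taken literally as a scalar, and is to be understood as in the Note in § 3.

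## REFERENCES

[1] C. BREZINSKI, *Généralisations de la transformation de Shanks, de la table de Padé et de l'ε-algorithme*, Calcolo, 12 (1975), pp. 317–360.

[2] J. CACOQ, B. DE LA CALLE YSERN AND G. LÓPEZ LAGOMASINO, *Direct and inverse results on row sequences of Hermite–Padé approximants*, Constr. Approx., 38 (2013), pp. 133–160.

[3] P. R. GRAVES-MORRIS AND E. B. SAFF, *A de Montessus theorem for vector valued rational interpolants*, in Rational Approximation and Interpolation, Lecture Notes in Mathematics 1105, Springer-Verlag, Berlin, 1984, pp. 227–242.

[4] B. P. PUGACHEV, *Acceleration of the convergence of iterative processes and a method of solving systems of nonlinear equations*, U.S.S.R. Comput. Math. and Math. Phys., 17 (1978), pp. 199–207.

[5] Y. SAAD, *Acceleration methods for fixed point iterations*, arXiv:2507.11746, 2025.

[6] A. SIDI, *Convergence and stability properties of minimal polynomial and reduced rank extrapolation algorithms*, SIAM J. Numer. Anal., 23 (1986), pp. 197–209.

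[7] A. SIDI, *On a vectorized version of a generalized Richardson extrapolation process*, arXiv:1605.02630, 2016.

[8] A. SIDI, *Vector Extrapolation Methods with Applications*, SIAM, Philadelphia, 2017.

[9] A. SIDI AND J. BRIDGER, *Convergence and stability analyses for some vector extrapolation methods in the presence of defective iteration matrices*, J. Comput. Appl. Math., 22 (1988), pp. 35–61.

[10] A. SIDI, W. F. FORD AND D. A. SMITH, *Acceleration of convergence of vector sequences*, SIAM J. Numer. Anal., 23 (1986), pp. 178–196.

[11] J. WIMP, *Sequence Transformations and Their Applications*, Academic Press, New York, 1981.
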